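# $m+1$ dynamic displays determine the state of every smooth, forward complete plant with $m$ inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar displays a user needs to recover the state of a nonlinear human-automation system, at every instant and under every smooth input, from finitely many exact derivatives of the displays. For every smooth, forward complete plant with $m$ inputs, we show that $m+1$ displays suffice, whatever the state dimension $n$. The decoding map is smooth, and no input is singular. The interface is a finite-dimensional filter. It uses one scalar linear measurement of the state, a bound on the initial state, and the input with its first $3n-1$ derivatives. The count $m+1$ is optimal in the worst case. In contrast, when $n>3m$, almost every plant needs at least $2m+1$ displays if these are smooth functions of the state or raw inputs, even on an arbitrarily small operating region. For nonlinear swing networks with almost any line weights, one maximum-flow computation gives, to within one, the least number of dynamic displays needed to monitor a given set of machines.

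**Keywords:** User-interface design · nonlinear observability · singular inputs · differential flatness · output synthesis

## 1 Introduction

An operator who supervises a large automated system can watch only a few signals. Vinod, Thorpe, Olaniyi, Summers, and Oishi [1] turned this limitation into a design problem. Their user reads the displayed outputs and their derivatives, and must deduce the variables that matter for a task. As trust in the automation falls, more of the state must be deducible, and with no trust, all of it. They seek the smallest such interface for a linear plant, and apply their method to a linearized power grid.

Trust is lowest in extreme operating conditions, where a linearization is least reliable. We therefore pose their question for the nonlinear plant, and let the designer synthesize the displays. The new obstacle is the *singular input*: an action of the automation under which two different states produce identical displays.

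Three lines of work bear on the number of displays needed with $m$ inputs. A flat output [2] gives the state from $m$ signals and their derivatives, but flat plants are exceptional [3]. For rational plants, the differential primitive element theorem gives the state from the inputs and one more signal [4], [5]. Its formulas have denominators, which can vanish along entire trajectories. Finally, Gauthier and Kupka [6], [7] proved that observability for all inputs is generic when outputs outnumber known inputs. If the inputs must also be shown, this takes $2m+1$ displays. Busvelle and Gauthier [8] found the matching threshold of three outputs for identifying one unknown function. Other work gives local tests for a given output map, with unknown inputs [9] or for a function of the state [10].

Thus the counts $m$ and $m+1$ have come with exceptional plants or excluded inputs, while the guarantee for all inputs has required $2m+1$ signals and a generic system. We show that an interface with its own dynamics removes this trade-off.

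*The main contributions are: 1) an interface with $m+1$ displays, free of singular inputs, for every smooth, forward complete plant whose input derivatives are available to the interface; 2) lower bounds showing that this count is optimal in the worst case, and that almost every plant with $n>3m$ needs $2m+1$ displays if these are state functions or raw inputs; and 3) a solution of the task-based design problem, to within one display, for swing networks with almost any line weights.*

These results concern information content. We assume exact differentiation and a nonlinear decoder, and make no claim about noise or human workload.

When input derivatives obey known bounds, a fast fixed carrier can multiplex the states. Without such bounds, the automation can outrun or track a fixed carrier. Our carriers react to the input, and are themselves conveyed by the single extra display. The construction borrows three ideas: oscillations on successively dominant scales, as in convex integration [11]; recovery of a message by inverting the oscillator that it drives [12]; and a scalar norm estimator [13].

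Section 2 formulates the problem, and Section 3 constructs the interface. Section 4 gives the lower bounds. Section 5 treats power grids, and Section 6 concludes.

## 2 Preliminaries and problem statement

Smooth means $C^\infty$, and $|\cdot|$ is the maximum norm. For a signal $y$, we write $j^ky=(y,\dot y,\dots,y^{(k)})$. We use the fact that a locally bounded function on a Euclidean space has a smooth upper bound.

The plant is
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f$ smooth. The automation may apply any smooth input on $[0,\infty)$. The user sees only the displays.

**Definition 1 (Dynamic user-interface).** An interface with $p$ displays is a smooth system
$$\dot\eta=G(\eta,x,j^ru),\qquad y=h(\eta,x,j^ru)\in\mathbb R^p,\qquad \eta\in\mathbb R^N,\tag{2}$$
together with an open set $\mathcal O\subset\mathbb R^n\times\mathbb R^N$ that projects onto $\mathbb R^n$. For every input, solutions that start in $\mathcal O$ must exist and remain in $\mathcal O$ for as long as the plant solution exists.

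**Definition 2 (Task and situation awareness).** A task is a smooth function $\tau(x)$, possibly vector-valued. An interface is *sufficient* for $\tau$ if there are an integer $k$ and a smooth map $\Phi$ such that
$$\tau(x(t))=\Phi\big(j^ky(t)\big)\tag{3}$$
for every input, every initial state in $\mathcal O$, and every $t$. The decoder $\Phi$ is defined on an open set containing all values of $j^ky$ that occur.

The decoder has no memory, no clock, and no access to the initial state. Differentiating (3) also gives the derivatives of the task, which the user needs for prediction. The case of no trust is $\tau(x)=x$. An interface sufficient for the full state serves every task and trust level.

**Assumption 1 (Forward completeness).** Solutions of (1) exist for all $t\ge0$ under every measurable, locally bounded input.

Angeli and Sontag [14] proved that Assumption 1 holds if and only if there are a smooth proper function $V\ge0$ and a function $\sigma$ of class $\mathcal K_\infty$ with $\nabla V\cdot f\le V+\sigma(|u|)$ everywhere. Hence there is a smooth $s$ with
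$$\nabla V(x)\cdot f(x,u)\le V(x)+s(u).\tag{4}$$
Assumption 1 is no restriction while the state stays in a known compact set, because $f$ can be multiplied by a cutoff function of $x$.

*Illustrative example*: Let $\dot x=u\,x^\perp$ in the plane, where $x^\perp=(-x_2,x_1)$. A sensor pointing along $c=(\cos\phi,\sin\phi)$ measures $z=c\cdot x$, so that
$$\dot z=(\dot\phi-u)\,c^\perp\cdot x.$$
If the sensor turns at a fixed rate $\omega$, the input $u\equiv\omega$ hides $c^\perp\cdot x$. Instead, let $\dot\phi=u+2+\tanh z$, and display $(u,\phi)$. Then $\dot\phi-u>1$, and
$$z=\operatorname{artanh}(\dot\phi-u-2),\qquad x=z\,c+\frac{\dot z}{\dot\phi-u}\,c^\perp .$$
The sensor stays ahead of the input, and one display carries both its direction and its reading. $\square$

**Problem 1.** Under Assumption 1, construct an interface that is sufficient for the full state, with as few displays as possible.

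**Problem 2.** Determine what is lost when the interface has no dynamics, or no access to input derivatives.

## 3 User-interface design as output synthesis

**Theorem 1 (One display beyond the inputs).** *Under Assumption 1, there is an interface with $m+1$ displays, $y=(u,w)$, that is sufficient for the full state. Moreover:*

*a) It has $N=(2n+1)^2$ states, with $r=3n-1$ in (2) and $k\le12n^2$ in (3).*

*b) The plant state enters it only through the scalar $z=\sum_{i=1}^nc_ix_i$, where $c_1,\dots,c_n$ are interface states.*

*c) Its initialization requires only an upper bound on $|x(0)|$.*

We design the weights $c_i$ so that, at each instant, $x_i$ dominates either $z^{(2i-1)}$ or $z^{(2i)}$. We also nest the weights: $w$ carries $c_1$, which carries $c_2$, and so on, until $c_n$ carries $z$.

### 3.1 A carrier that keeps up with any signal

Each weight comes from a bounded signal whose first or second derivative exceeds a moving threshold. The threshold may rise arbitrarily fast. We use a relaxation oscillator of van der Pol type.

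Fix a smooth function $F$ with $F(\beta)=\beta$ for $|\beta|\le2$, and $|F(\beta)+\beta|\le5$ for all $\beta$. Define the nonempty, bounded, open set
$$\mathcal A=\{(\alpha,\beta):\ |\alpha|<9,\ \ |\alpha+\beta|<8,\ \ \alpha^2+(\beta-\alpha)^2>1\}.$$

**Lemma 1 (Carrier).** *Let $R(t)\ge2$ be continuously differentiable, and let $d(t)$ be continuous with $|d|\le1$. Every solution of*
$$\dot\alpha=R\beta,\qquad \dot\beta=(8R+\dot R^2)\big(F(\beta)-\alpha\big)+d\tag{5}$$
*that starts in $\mathcal A$ remains in $\mathcal A$. At every instant, it satisfies $|\dot\alpha|\ge R/2$ or $|\ddot\alpha|\ge R^2$.*

The proof is in Appendix A.

### 3.2 Construction of the interface

Let $D=\frac{d}{dt}+1$. We realize an equation $D^l\zeta=v$ as a cascade of first-order lags, with states $\zeta,D\zeta,\dots,D^{l-1}\zeta$. If $|v|<C$ and these states start in $(-C,C)$, they remain there.

Write $c_0=w$ and $c_{n+1}=z$. The interface has layers $0,\dots,n$. Layer $0$ is
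$$\dot w=w+s(u)+1+d_0,\qquad D^{3n}d_0=\tanh c_1.\tag{6}$$
For $1\le i\le n$, layer $i$ is
$$\begin{aligned}
D^{2i-2}c_i&=\alpha_i, & \dot\alpha_i&=R_i\beta_i,\\
D^{3n}d_i&=\tanh c_{i+1},\qquad & \dot\beta_i&=(8R_i+\dot R_i^2)\big(F(\beta_i)-\alpha_i\big)+d_i .
\end{aligned}\tag{7}$$
In particular, $c_1=\alpha_1$. The number of states is
$$1+3n(n+1)+2n+n(n-1)=(2n+1)^2.$$

It remains to choose the gains $R_i$. Along (1), $x^{(l)}=X_l(x,j^{l-1}u)$ for smooth maps $X_l$, with $X_0=x$. Let $B(w)$ be the smallest closed cube centered at the origin that contains the unit cube and $\{V\le w+1\}$. Choose a smooth function $H_i(w,j^{2i-1}u)\ge1$ that bounds the Lipschitz constants in $x$ of $X_0,\dots,X_{2i}$ on $B(w)$. Set
$$L_i=A_nH_i\Big(1+\sum_{1\le a<i}\ \sum_{l=0}^{2i}\big(c_a^{(l)}\big)^2\Big),\qquad R_i=6L_i.\tag{8}$$
The constant $A_n\ge1$ depends only on $n$, and is fixed in the proof of Proposition 1.

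Let $\mathcal O$ be the open set on which

- $V(x)<w$,
- every $(\alpha_i,\beta_i)$ lies in $\mathcal A$,
- the lag states of every $d_i$ lie in $(-1,1)$, and
- the lag states of $c_2,\dots,c_n$ lie in $(-9,9)$.

Only the first condition involves $x$. Since the gains contain derivatives of interface signals, we must check that there is no algebraic loop.

**Lemma 2 (Well-posedness).** *Equations (6)–(8) and the set $\mathcal O$ define an interface in the sense of Definition 1, with $r=3n-1$.*

*Proof.* Call a signal *available to order $l$* if the equations express it and its first $l$ derivatives as smooth functions of $j^{3n-1}u$ and the states of the layers constructed so far. Each $d_i$ is available to order $3n-1$, since these derivatives are linear combinations of its lag states.

We show by induction that $c_i$ is available to order $3n-i$, for $0\le i\le n$. For $i=0$, this follows from (6). Suppose it holds below $i$. The first $3(n-i)+1$ derivatives of $R_i$ involve $c_0,\dots,c_{i-1}$ to order at most $3n-i+1$, and $u$ to order at most $3n-i$. These are available. In particular, $R_i$ and $\dot R_i$ are, so layer $i$ is an explicit differential equation. Differentiating (7) makes $\beta_i$ available to order $3(n-i)+1$, then $\alpha_i$ to order $3(n-i)+2$, and $c_i$ to order $3n-i$.

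Now consider a solution that starts in $\mathcal O$. The lag states of each $d_i$ remain in $(-1,1)$. Lemma 1 then keeps $(\alpha_i,\beta_i)$ in $\mathcal A$, so the lag states of $c_i$ remain in $(-9,9)$. By (4) and (6),
$$\tfrac{d}{dt}(w-V)\ge w-V,$$
so $w>V$ persists. All interface states other than $w$ are bounded, and $w$ solves a linear equation with continuous forcing. Hence the solution exists for all $t\ge0$. ∎

### 3.3 Situation awareness via one linear measurement

Let $\lambda=(w,\ j^{2n-1}u,\ j^{2n}c_1,\dots,j^{2n}c_n)$. By the Leibniz rule, $z^{(j)}=\Psi_j(x,\lambda)$ for $0\le j\le2n$, where
$$\Psi_j(x,\lambda)=\sum_{a=1}^n\sum_{l=0}^j\binom jl\,c_a^{(j-l)}\,X_{l,a}(x,j^{l-1}u)\tag{9}$$
and $X_{l,a}$ is component $a$ of $X_l$. We regard $\Psi=(\Psi_0,\dots,\Psi_{2n})$ as a smooth function of the independent variables $x$ and $\lambda$.

**Proposition 1 (No singular input).** *For every value of $\lambda$ that occurs along a solution in $\mathcal O$,*
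$$|\Psi(x,\lambda)-\Psi(\tilde x,\lambda)|\ge2|x-\tilde x|\qquad\text{for all }x,\tilde x\in B(w).\tag{10}$$

*Proof.* Below, $O(\cdot)$ hides constants that depend only on $n$. On $\mathcal O$ we have $|D^lc_a|<9$ for $l\le2a-2$. Expanding $c_a^{(l)}=(D-1)^lc_a$ gives
$$c_a^{(l)}=O(1)\ \ (l\le 2a-2),\qquad c_a^{(2a-1)}=\dot\alpha_a+O(1),\qquad c_a^{(2a)}=\ddot\alpha_a+O(1+|\dot\alpha_a|).$$

Fix $i$, and consider (9) for $j=2i-1$ and $j=2i$. The coefficients with $a>i$ are $O(1)$, because $2i\le2a-2$. Those with $a<i$ are controlled by the sum in (8), since $|c|\le1+c^2$. Hence, for a large enough constant $A_n$,
$$\Psi_{2i-1}=\dot\alpha_i\,x_i+E_1(x),\qquad \Psi_{2i}=\ddot\alpha_i\,x_i+E_2(x),$$
where $E_1$ and $E_2$ have Lipschitz constants at most $L_i$ and $L_i(1+|\dot\alpha_i|)$ on $B(w)$.

Given $x$ and $\tilde x$, choose $i$ with $|x_i-\tilde x_i|=|x-\tilde x|$. If $|\dot\alpha_i|\ge R_i/2=3L_i$, the two values of $\Psi_{2i-1}$ differ by at least $2L_i|x-\tilde x|$.

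Otherwise, Lemma 1 gives $|\ddot\alpha_i|\ge36L_i^2$, while $E_2$ has Lipschitz constant at most $4L_i^2$. The two values of $\Psi_{2i}$ then differ by at least $32L_i^2|x-\tilde x|$. Since $L_i\ge1$, both cases give (10). ∎

### 3.4 Decoding

*Proof of Theorem 1.* It remains to construct $\Phi$ and bound $k$.

*Step 1: recovering $\lambda$ and $j^{2n}z$.* The signals $u$ and $c_0=w$ are displayed. Suppose that $c_0,\dots,c_i$ are known. If $i=0$, then $d_0=\dot w-w-s(u)-1$. If $i\ge1$, then (8) gives $R_i\ge6$, and (7) gives
$$\alpha_i=D^{2i-2}c_i,\qquad \beta_i=\dot\alpha_i/R_i,\qquad d_i=\dot\beta_i-(8R_i+\dot R_i^2)\big(F(\beta_i)-\alpha_i\big).$$
In either case,
$$c_{i+1}=\operatorname{artanh}(D^{3n}d_i).$$
This stage uses at most $3n+2i+1$ derivatives of the signals already known. After stages $0,\dots,n$ and $2n$ further differentiations, both $\lambda$ and $j^{2n}z$ are functions of $j^ky$, with
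$$k=4n^2+7n+1\le12n^2.$$
These functions are smooth on the open set where every argument of $\operatorname{artanh}$ lies in $(-1,1)$. That set contains all jets that occur.

*Step 2: recovering $x$.* Let $\Lambda$ be the interior of the set of $\lambda$ for which
$$|\Psi(x,\lambda)-\Psi(\tilde x,\lambda)|\ge|x-\tilde x|\qquad\text{whenever }V(x),V(\tilde x)<w.\tag{11}$$
Every $\lambda$ that occurs lies in $\Lambda$. Indeed, for $\lambda'$ near $\lambda$, we have $\{V<w'\}\subset B(w)$, and $\Psi(\cdot,\lambda')-\Psi(\cdot,\lambda)$ has Lipschitz constant at most $1$ on $B(w)$. So (10) at $\lambda$ implies (11) at $\lambda'$.

On the open set $\{(x,\lambda):\lambda\in\Lambda,\ V(x)<w\}$, the map $(x,\lambda)\mapsto(\Psi(x,\lambda),\lambda)$ is an injective immersion by (11). Its inverse is continuous. To see this, suppose that the images of $(x^l,\lambda^l)$ converge to the image of $(x,\lambda)$. For large $l$, (11) gives
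$$|x^l-x|\le|\Psi(x^l,\lambda^l)-\Psi(x,\lambda^l)|\to0.$$
The image is therefore an embedded submanifold, on which $x$ is a smooth function. This function extends smoothly to an open neighborhood of the image. Composing it with Step 1 gives $\Phi$. ∎

The user in [1] reads only unforced derivatives. Our interface meets this restriction if the automation generates $u$ through a long enough chain of integrators. Every input derivative in $j^ky$ is then a state of the extended system.

## 4 Limits on conciseness

Throughout this section, $m\ge1$.

### 4.1 The extra display is necessary

The next bound adapts the ruled-manifold criterion for flatness [3] to Definition 1.

**Proposition 2 (Lower bound for all interfaces).** *Suppose that $\partial f/\partial u$ has rank $m$ at some point. Then every interface sufficient for the full state has $p\ge m$. If, in addition, no velocity set $f(x,\mathbb R^m)$ contains a line segment, then $p\ge m+1$.*

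*Proof.* Regard derivatives of $x$ and $y$ as functions of $(x,\eta)\in\mathcal O$ and the input derivatives. Work on the open set where $\partial f/\partial u$ has rank $m$. There, $j^\ell x$ has rank at least $m\ell$, because the Jacobian of $(\dot x,\dots,x^{(\ell)})$ with respect to $j^{\ell-1}u$ is block triangular with diagonal blocks $\partial f/\partial u$. By (3),
$$\operatorname{rank}j^{k+\ell}y\ge m\ell\qquad\text{for all }\ell.\tag{12}$$
Hence $p\ge m$.

Suppose that $p=m$. List the components of $j^{k+1}y$ by increasing order of differentiation, and shrink the open set so that every initial part of the list has constant rank. Suppose that some $y_a^{(j)}$ is locally a function of its predecessors. Differentiating this relation eliminates all higher derivatives of $y_a$, so
$$\operatorname{rank}j^{k+\ell}y\le(m-1)(k+\ell+1)+k+1.$$
This contradicts (12) for large $\ell$. Thus $j^{k+1}y$ is a submersion, and its image contains an open box.

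The decoder is not constant on this box, since $x$ is not constant on any open set. Let $l\le k$ be the highest order of derivative on which it depends there. Then $\dot x$ is affine in $y^{(l+1)}$, with a coefficient that is nonzero somewhere. Varying $y^{(l+1)}$ alone fixes $x$ and moves $\dot x$ along a segment in $f(x,\mathbb R^m)$. ∎

For each $n>m$, consider the plant with $\dot x_i=u_i$ for $i\le m$, $\dot x_{m+1}=\sum_iu_i^2$, and all other states constant. It is forward complete and meets both hypotheses. So the count in Theorem 1 cannot be lowered.

### 4.2 Static displays

Call an interface *static* if each display is a smooth function of $x$ or a component of $u$. The interfaces of [1] are of this kind. The next theorem shows that, for almost every large plant, designing these functions cannot improve on the generic count $2m+1$.

**Theorem 2 (Static interfaces need $2m+1$ displays).** *Let $n>3m$. There is a finite-dimensional space $\mathcal P$ of bounded smooth maps with the following property. For every smooth $f^0$ and Lebesgue-almost every $\psi\in\mathcal P$, the plant $f=f^0+\psi$ satisfies this statement:*

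*For all nonempty open sets $W\subset\mathbb R^n$ and $U\subset\mathbb R^m$, and every static interface on $W$ with at most $2m$ displays, there are two trajectories in $W$, with smooth inputs in $U$, that start at distinct states and have identical displays on some time interval.*

The proof is in Appendix B. The exceptional set of plants does not depend on the interface. When $f^0$ is bounded, $f$ is forward complete, so the same plant has a dynamic interface with $m+1$ displays.

### 4.3 Input derivatives

The illustrative example uses no input derivatives. From dimension three on, they cannot be dropped from Theorem 1.

**Proposition 3 (Memory alone is not enough).** *Let $m=1$ and $n\ge3$, and consider the forward complete plant*
$$\dot x_a=\cos\Big(a\,u^{n+1}+\sum_{l=1}^nx_lu^l\Big),\qquad a=1,\dots,n.\tag{13}$$
*No interface with $r=0$ and two displays of the form $y=(u,h(x,\eta))$ is sufficient for the full state, whatever its dimension $N$.*

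The proof is in Appendix C. Table 1 collects the results.

| Interface | Plants | Displays for the full state |
|---|---|---|
| Dynamic, with input derivatives | All forward complete | $m+1$ suffice (Theorem 1) |
| Any | Input rank $m$, no segment of velocities | At least $m+1$ (Proposition 2) |
| Static | Almost all, with $n>3m$ | At least $2m+1$ (Theorem 2) |
| Dynamic, $r=0$, $y=(u,h(x,\eta))$ | Plant (13) | $m+1$ do not suffice (Proposition 3) |

*Table 1: Bounds on the number of displays.*

## 5 Application: User-interface design for nonlinear power grids

Consider a lossless network of machines on an undirected graph $(\mathcal V,\mathcal E)$, with swing dynamics
$$M_v\ddot\theta_v+\gamma_v\dot\theta_v=P_v-\sum_{v':\,vv'\in\mathcal E}K_{vv'}\sin(\theta_v-\theta_{v'})+u_v,\qquad v\in\mathcal V.\tag{14}$$
The inertias $M_v>0$, dampings $\gamma_v$, and injections $P_v$ are fixed. The automation acts on a set $I\subset\mathcal V$, and $u_v=0$ elsewhere.

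To *monitor* a set $T\subset\mathcal V$ means to recover the angles and rates of its machines. Let $p^*(T)$ be the least number of displays in an interface sufficient for this task. Let $\rho(T)$ be the largest number of vertex-disjoint paths from $I$ to $T$, where a single vertex counts as a path.

**Theorem 3 (Design by maximum flow).** *For all line weights, $p^*(T)\le\rho(T)+1$. For almost all line weights, and all $T$,*
$$\rho(T)\le p^*(T)\le\rho(T)+1.$$

*Proof.* By Menger's theorem, some set $C$ of $\rho(T)$ vertices meets every path from $I$ to $T$. Let $Q$ be the union of the components of the graph with $C$ removed that meet $T$. Then $Q\cap I=\emptyset$, $T\subset Q\cup C$, and every neighbor of $Q$ lies in $Q\cup C$.

If $Q$ is empty, display $\theta_C$. Otherwise, the machines in $Q$ form a plant with inputs $\theta_C$. Its vector field is the sum of a linear term and a bounded term, so it is forward complete. Theorem 1 gives displays $(\theta_C,w)$ that determine the angles and rates on $Q\cup C$. The derivatives of $\theta_C$ are smooth functions of the network state and the input derivatives, so this is an interface for (14).

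For the lower bound, fix $\rho=\rho(T)$ disjoint paths. Let path $i$ have $n_i$ vertices and run from $a_i\in I$ to $t_i\in T$. For $\ell\ge1$, consider the Jacobian of the quantities $\theta_{t_i}^{(2n_i+j)}(0)$ with respect to the variables $u_{a_i}^{(j)}(0)$, where $1\le i\le\rho$ and $0\le j<\ell$. Evaluate it at zero state and zero input. Its determinant is a polynomial in the line weights.

Set the weights to $1$ on the paths and to $0$ elsewhere. The paths decouple, and each contributes a triangular block whose diagonal entries are the product of $1/M_v$ along that path. So the polynomial is nonzero. For almost all weights, the determinants are therefore nonzero for all $\ell$ and $T$ at once.

For a sufficient interface, these $\rho\ell$ quantities are smooth functions of $j^{k+2|\mathcal V|+\ell}y$. Thus $\rho\ell\le p\,(k+2|\mathcal V|+\ell+1)$ for every $\ell$, which gives $p\ge\rho$. ∎

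One maximum-flow computation finds $C$. The interface needs the angles on $C$ and their derivatives, together with one linear measurement on $Q$. It does not need to know the automation's power injections.

A trust constraint can require that at least $k_{\rm trust}$ machines be monitored, including those in $T$. For almost all weights, the least number of displays is then within one of
$$\min\{\rho(T'):\ T'\supset T,\ |T'|\ge k_{\rm trust}\}.$$
We do not claim an efficient algorithm for this last minimum.

The fourth IEEE 118-bus configuration in [1] has 54 machines, of which 27 are actuated. With no trust, the method of [1] selects 28 sensors for the linearized dynamics. For the nonlinear model (14) with any line weights, Theorem 3 gives 28 displays that determine all 108 states, at any distance from equilibrium. By Proposition 2, no interface does so with fewer than 27.

## 6 Conclusion

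For a smooth, forward complete plant whose $m$ inputs act independently, the least number of dynamic displays that determine the state is $m$ or $m+1$. This holds globally and for every smooth input, given access to input derivatives and a bound on the initial state. Static interfaces need at least $2m+1$ displays for almost every plant with $n>3m$.

The construction establishes a limit on conciseness and is not yet a practical display. Its gains can be very large, the signal $w$ grows with time, and the decoder uses $O(n^2)$ derivatives. We leave open the least number of derivatives that the interface and the user need, and the cost of robustness to noise.

## Appendix

### A Proof of Lemma 1

Write $\Omega=8R+\dot R^2$. We check that the flow points strictly into $\mathcal A$ on each part of its boundary.

- If $\alpha=9$ and $|\alpha+\beta|\le8$, then $\dot\alpha=R\beta\le-R<0$. The case $\alpha=-9$ is symmetric.
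- If $\alpha+\beta=8$ and $|\alpha|\le9$, then $\beta\le17$ and $F(\beta)-\alpha=F(\beta)+\beta-8\le-3$. So $\dot\alpha+\dot\beta\le17R-3\Omega+1<0$. The case $\alpha+\beta=-8$ is symmetric.
- Let $e=\beta-\alpha$. If $\alpha^2+e^2=1$, then $|\beta|<2$, so $F(\beta)=\beta$ and
$$\tfrac12\tfrac{d}{dt}(\alpha^2+e^2)=R\alpha^2+(\Omega-R)e^2+ed\ge R-1>0.$$

Thus $\mathcal A$ is forward invariant.

Now suppose that $|\dot\alpha|<R/2$, so that $|\beta|<1/2$. If $|e|\le1/4$, then $\alpha^2+e^2\le 9/16+1/16<1$, which is impossible in $\mathcal A$. Hence $|e|>1/4$, and
$$|\ddot\alpha|=|\dot R\beta+R\Omega e+Rd|\ \ge\ 2R^2-R+\tfrac14R\dot R^2-\tfrac12|\dot R|\ \ge\ R^2.$$
The last step uses $R^2-R\ge2$ and $\tfrac14R\dot R^2-\tfrac12|\dot R|\ge-\tfrac18$. ∎

### B Proof of Theorem 2

Let $J$ be the set of displayed inputs, and let $h$ collect the displayed state functions. Put $q=2m-|J|$ and $Z=\{\nu\in\mathbb R^m:\nu_J=0\}$. Shrink $W$ so that $h$ has constant rank, discard dependent components, and add coordinates of $x$. This can only add information, so we may assume that $h:W\to\mathbb R^q$ is a submersion.

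*Step 1: a condition on jets.* Let $H$ be a surjective $q\times n$ matrix, and let $Q$ be a symmetric bilinear map into $\mathbb R^q$. They stand for the first and second derivatives of $h$. For $\delta\in\ker H$ and $\nu\in Z$, define
$$S(u,\delta,\nu)=Hf_x(x,u)\delta+Q\big(\delta,f(x,u)\big)+Hf_u(x,u)\nu .$$
Call the 2-jet of $f$ at $(x,u)$ *good for $(H,Q)$* if $S=0$ for some $\delta\ne0$ and $\nu$ at which the $q\times q$ matrix $\partial S/\partial(u,\nu)$ is invertible. This condition is semialgebraic in $H$, $Q$, and the jet.

For fixed $(H,Q)$, good jets are dense. First perturb $f_u$ so that $Hf_u$ is injective on $Z$. Since $n>3m$,
$$\dim\ker H+\dim Z=n-m>q.$$
So $S=0$ has a nonzero solution $(\delta,\nu)$, and injectivity forces $\delta\ne0$. The mixed derivative $f_{xu}$ does not appear in $S$ or in $\partial S/\partial\nu$. It enters $\partial S/\partial u$ through $Hf_{xu}(\delta,\cdot)$, which can be any $q\times m$ matrix. An arbitrarily small change of $f_{xu}$ therefore makes $\partial S/\partial(u,\nu)$ invertible.

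It follows that the jets that are not good for $(H,Q)$ form a semialgebraic set of codimension at least one.

*Step 2: all interfaces at once.* Let $N_0$ bound the dimension of the space of pairs $(H,Q)$ over all $J$, and set $L=N_0+n+1$. Let $\mathcal B$ be the set of $L$-tuples of jets for which some $(H,Q)$ makes none of them good. By Step 1, $\mathcal B$ is semialgebraic, of codimension at least $L-N_0=n+1$.

Let $\mathcal P$ consist of the polynomial maps of degree at most $3L-1$, multiplied by $\exp(-\sum x_i^2-\sum u_i^2)$. Fix distinct input values $u^1,\dots,u^L$. By Hermite interpolation, the map from $(x,\psi)$ to the 2-jets of $f^0+\psi$ at $(x,u^1),\dots,(x,u^L)$ is a submersion. The preimage of $\mathcal B$ is thus a finite union of manifolds of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero.

Discard these null sets for all $J$ and all rational tuples $u^1,\dots,u^L$. For every remaining $\psi$, every $x$, every $(H,Q)$, and every nonempty open $U$, some $u\in U$ gives a good jet.

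*Step 3: two trajectories.* Fix $x\in W$, let $(H,Q)$ be the derivatives of $h$ at $x$, and take $(u,\delta,\nu)$ as in Step 1, with $u\in U$. Let $x_\varepsilon$ be a smooth curve in the fiber of $h$ through $x$, with velocity $\delta$ at $\varepsilon=0$. The function
$$\varepsilon^{-1}\big[h_x(x_\varepsilon)f(x_\varepsilon,u+\varepsilon\nu)-h_x(x)f(x,u)\big]$$
extends smoothly to $\varepsilon=0$, where it equals $S$. By the implicit function theorem, it has a regular zero in $(u,\nu)$ for small $\varepsilon\ne0$. Equivalently, at $\tilde x=x_\varepsilon\ne x$, the equation
$$h_x(\tilde x)f(\tilde x,u+\mu)=h_x(x)f(x,u)$$
has a regular solution $(u,\mu)\in U\times Z$, with $u+\mu\in U$.

Solve this equation locally for $(u,\mu)$ as a smooth function of $(x,\tilde x)$. Drive two copies of the plant with the feedbacks $u$ and $u+\mu$. Their displayed inputs agree, because $\mu\in Z$. The difference $h(\tilde x)-h(x)$ starts at zero and has zero derivative. ∎

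### C Proof of Proposition 3

Suppose that such an interface is sufficient. Write the combined system as $\dot\xi=\mathcal F(\xi,u)$, with $\xi=(x,\eta)$. Differentiating (3) with respect to the initial state gives:

$(*)$ For any fixed input, a solution $\delta(t)$ of the variational equation with $dh\cdot\delta\equiv0$ near $t=0$ has $dx\cdot\delta(0)=0$.

*Step 1: a triangular form.* This step adapts the canonical flag argument of [7]. We construct functions $h_0=h,h_1,\dots,h_j$ with independent differentials on an open set $W\subset\mathcal O$, such that
$$\dot h_l=\varphi_l(h_0,\dots,h_{l+1},u),\qquad l<j,\tag{15}$$
for $u$ in an open interval $U$. By $(*)$, $dh\ne0$ somewhere, so we can start with $j=0$.

Given $h_0,\dots,h_j$, shrink $W$ so that $dx$ has constant rank $s_j$ on the fibers of $(h_0,\dots,h_j)$. Let $g(\xi,u)=dh_j\cdot\mathcal F(\xi,u)$, and let $\mathcal N(\xi,u)$ be the common kernel of $dh_0,\dots,dh_j$ and $d_\xi g$. If $\mathcal N\subset\ker dx$ at some point, then $s_j\le1$, and we stop.

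Otherwise, we claim that $\partial_ud_\xi g$ vanishes on $\mathcal N$ everywhere. If it did not, we could choose $\delta\in\mathcal N$ with $dx\cdot\delta\ne0$ and $\partial_ud_\xi g\cdot\delta\ne0$, since a vector space is not a union of two proper subspaces. Solve $d_\xi g(\xi,u)\cdot\delta=0$ locally for $u$ as a function of $(\xi,\delta)$. Apply this feedback to the system and its variational equation. Along the resulting smooth input, $dh_j\cdot\delta\equiv0$. By (15), the other quantities $dh_l\cdot\delta$ solve a homogeneous linear system with zero initial data. Hence $dh\cdot\delta\equiv0$, contradicting $(*)$.

Next, $d_\xi g$ cannot lie in the span of $dh_0,\dots,dh_j$ everywhere. If it did, all the quantities $dh_l\cdot\delta$ would solve a homogeneous linear system under any input in $U$, giving the same contradiction.

Shrink $W$ and $U$ so that $d_\xi g$ is nonzero modulo that span. By the claim, the line that it spans in the quotient does not depend on $u$. Fix $u_0\in U$ and set $h_{j+1}=g(\cdot,u_0)$. Then $g$ is locally a function of $h_0,\dots,h_{j+1}$ and $u$, which extends (15). Since $\xi$ has finite dimension, the construction stops.

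*Step 2: too many independent functions.* Set $s_{-1}=n$. The ranks $s_l$ fall by at most one at each step, and end at $s_j\le1$. Since $n\ge3$, there is $i<j$ with $s_i=n-1$, and then $s_{i+1}\ge1$.

Because $s_i<n$, at each $\xi\in W$ there are a nonzero $\omega(\xi)\in\mathbb R^n$ and numbers $b_l(\xi)$ with $\omega\cdot dx=\sum_{l\le i}b_l\,dh_l$. Evaluating on $\mathcal F(\xi,u)$ gives
$$\omega(\xi)\cdot f(x,u)=\sum_{l\le i}b_l(\xi)\,\varphi_l(h_0,\dots,h_{l+1},u),\qquad u\in U.$$
Let $\xi$ range over one fiber of $(h_0,\dots,h_{i+1})$. As functions of $u$, the right sides lie in a fixed space of dimension at most $i+1$. Since $s_{i+1}\ge1$, the state $x$ takes infinitely many values on this fiber.

However, the functions $u\mapsto f_a(x,u)$ in (13), over all pairs $(a,x)$, are linearly independent on every interval. Indeed, the polynomials $\pm(au^{n+1}+\sum_lx_lu^l)$ are distinct and vanish at zero, and exponentials of distinct polynomials that vanish at zero are linearly independent. So the left sides span an infinite-dimensional space, a contradiction. ∎
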